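# A Condorcet Barrier to Optimal Rates for Learning Hidden Tree Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every known finite memoryless channel, how many noisy samples are needed to recover a tree-structured graphical model with $p$ nodes and information threshold $\Delta$, with failure probability $\delta$. Nikolakakis, Kalogerias and Sarwate proved that the Chow-Liu algorithm has an essentially inverse-square rate in the noisy information threshold, and that this rate is optimal in the worst case over noise models. For their erasure example, in which each entry survives with probability $\theta$, we show that the optimal sample size has order $\theta^{-3}\Delta^{-1}\log(1+\theta/\Delta)\log(p/\delta)$. For fixed $\theta<1$ this is nearly linear in $1/\Delta$. Our main result is that no choice of local edge weights attains it. Every maximum spanning tree algorithm needs order $\Delta^{-2}$ samples, even when each weight is an arbitrary function of almost half of the variables. The proof hides a Condorcet cycle in the erased entries. Finally, we show that all channels fall into four classes, and we give the tight rate in each class, both for arbitrary estimators and for spanning-tree algorithms.

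## 1 Introduction

The standard way to learn a tree-structured graphical model is to score every pair of variables and return a maximum spanning tree. The Chow-Liu (CL) algorithm uses empirical mutual information as the score (Chow and Liu, 1968). When data are noisy, a common response is to keep the spanning tree and correct the scores.

Nikolakakis, Kalogerias and Sarwate (2019), henceforth NKS, analyze this approach through the *information threshold* $\mathbf I^o$. It is half the smallest gap in mutual information between an edge and a non-edge that could replace it. Writing $\mathbf I^o_\dagger$ for the same quantity after noise, they show that CL succeeds when $n/\log^2 n\gtrsim\log(p/\delta)/(\mathbf I^o_\dagger)^2$. They also give an inverse-square converse and propose re-weightings for channels on which CL fails.

Their converse lets the channel vary with the model, so it does not determine the rate for a given channel. Without noise, CL has a nearly inverse-linear rate (Bhattacharyya et al., 2021). This leaves the following question: *for a given channel, is the inverse-square rate forced by the data, or by the use of a spanning tree?* We answer it for all finite channels, over the models with $\mathbf I^o\ge\Delta$. Our contributions are the following.

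- We find the optimal rate when entries are erased with probability $q=1-\theta$. Uniformly in $\theta$, it is
$$\frac{\log(1+\theta/\Delta)}{\theta^3\Delta}\,\log\frac p\delta$$
(Theorems 1 and 3). We also treat node-dependent erasure probabilities.

- We prove that the best rate over all pairwise edge weights is
$$\frac1{\theta^2}\left(\frac q{\Delta^2}+\frac{\log(1/\Delta)}\Delta\right)\log\frac p\delta ,$$
and that unmodified CL attains it (Theorems 2 and 4). For every fixed $q\in(0,1)$, the whole family is therefore suboptimal by a factor of order $1/(\Delta\log(1/\Delta))$.

- The inverse-square barrier persists when each weight reads almost half of the variables (Theorem 4). For moderately large $p$, it also persists when pairwise weights see the entire erasure pattern (Theorem 5).

- We classify all channels (Theorem 6). A nearly linear rate is possible exactly when each input has an output that no other input can produce. Pairwise weights achieve such a rate only for lossless channels.

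### 1.1 Related Work

The closest work besides NKS is by Bhattacharyya et al. (2021). They show that, on noiseless tree data, the errors of competing CL weights largely cancel. This gives nearly inverse-linear upper and lower bounds for approximate recovery, so the lossless case of our results is essentially theirs. Daskalakis and Pan (2021) obtain related optimal bounds for binary trees. Our converse shows that, under erasures, no local weights can restore this cancellation.

For Ising trees with interactions at most $\beta$, the noiseless rate grows as $e^{2\beta}$ (Bresler and Karzand, 2020). Under binary symmetric noise, Nikolakakis et al. (2021) prove an upper bound growing as $e^{4\beta}$ and a lower bound growing as $e^{2\beta}$. Tandon et al. (2020) give exact error asymptotics for a homogeneous model. Goel et al. (2019) learn bounded-width Ising models from missing data. Casanellas et al. (2021) and Boix-Adserà et al. (2021) study failures of CL under noise and misspecification. We know of no earlier sample complexity bound that separates all pairwise edge weights from general estimators.

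We borrow several ideas. Algorithm 1 has the outline of the PC-Tree algorithm (Wang et al., 2024) with test-wise deletion (Strobl et al., 2018), but uses a different test. Lemma 2 truncates a log-likelihood ratio in the manner of Wong and Shen (1995). Hard instances with a nearly deterministic edge appear in NKS and in Bhattacharyya et al. (2021). That a cycle of comparisons cannot all be very likely is the classical voting paradox for random variables (Steinhaus and Trybuła, 1959; Usiskin, 1964). The new step is to build such a cycle from erased samples of tree models.

### 1.2 Applications

Common treatments of *missing data* include using pairwise-complete rows, treating "missing" as a letter, rescaling the weights, and deleting incomplete rows. Theorem 4 covers the first three, and Theorem 5 covers the last. In *local differential privacy*, applying randomized response to each coordinate gives a channel whose tight rate is supplied by Theorem 6.

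### 1.3 Notation

Logarithms are natural, and $[M]=\{1,\dots,M\}$ with $M\ge2$. Throughout, $p\ge4$, $0<\delta\le1/100$, $0<\Delta\le\Delta_0$, and $\ell=\log(p/\delta)$. The small constant $\Delta_0$, the constant $C$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $M$. In Section 5.2 they may also depend on the channel.

The Hellinger distance is $\mathrm d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Its square is at most each of $\|P-Q\|_1$, $D(P\|Q)$ and $\chi^2(P\|Q)$. By Cauchy-Schwarz, every event $E$ satisfies
$$Q(E)^2\le P(E)\,\bigl(1+\chi^2(Q\|P)\bigr),\tag{1}$$
and $1+\chi^2$ is multiplicative over products.

Let $\hat P$ be the empirical law of $N$ i.i.d. samples from a law $P$ on $K$ letters. Agrawal (2020) proves that $\mathbb E\exp(tD(\hat P\|P))\le(1-t/N)^{-(K-1)}$ for $0\le t<N$. Taking $t=N/2$ gives
$$\mathbb P\bigl(D(\hat P\|P)\ge x\bigr)\le2^K\exp(-Nx/2).\tag{2}$$

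## 2 Model and Problem Statement

### 2.1 Hidden Tree-Structured Models

The hidden vector $\mathbf X\in[M]^p$ has a law $P$ that is Markov with respect to an unknown tree $\mathrm T$. Each coordinate passes independently through a known channel, producing $\mathbf Y$. The data are $n$ i.i.d. copies of $\mathbf Y$, arranged with one *row* per sample and one *column* per node.

In the *erasure model*, $Y_i=X_i$ with probability $\theta_i\in(0,1]$ and $Y_i=*$ otherwise, independently of everything else. Let $\theta_{(1)}\le\theta_{(2)}\le\theta_{(3)}$ be the three smallest $\theta_i$, and put
$$\pi_2=\theta_{(1)}\theta_{(2)},\qquad\pi_3=\pi_2\,\theta_{(3)},\qquad\Lambda=\log(1+\theta_{(3)}/\Delta).$$
Erasures are *identical* if $\theta_i=\theta=1-q$ for all $i$.

### 2.2 Information Threshold and Properties

For $e=\{i,j\}$ write $I_e=I_{ij}=I(X_i;X_j)$. Call $(e,g)$ *competing* if $g$ is a non-edge and $e$ is an edge on the path joining the endpoints of $g$.

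**Definition 1 (NKS).** The information threshold is $\mathbf I^o=\frac12\min(I_e-I_g)$, where the minimum is over competing $(e,g)$.

Let $\mathcal C_\Delta$ be the class of models with $\mathbf I^o\ge\Delta$. An estimator *succeeds* if it returns $\mathrm T$ with probability at least $1-\delta$ on every model in $\mathcal C_\Delta$. It may be randomized and may depend on $\Delta$, $\delta$ and the channel. Let $n^*$ be the least $n$ for which some estimator succeeds.

Under identical erasures $\mathbf I^o_\dagger=\theta^2\mathbf I^o$ (NKS, Section 5.1.2), so our results for that model translate directly to the noisy threshold.

We use two properties of the threshold.

- **(P1)** If $\mathbf I^o\ge\Delta$, $\{i,j\}$ is an edge and $l$ is another node, then, after possibly exchanging $i$ and $j$, the chain $X_i-X_j-X_l$ is Markov and $I_{ij}-I_{il}\ge2\Delta$.
- **(P2)** If $I_{ij}-I_{il}\ge2\Delta$ for every two-edge path $i-j-l$, then $\mathbf I^o\ge\Delta$.

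The first is immediate. The second is the locality property of NKS and follows from the data processing inequality.

### 2.3 Spanning-Tree Rules and the Error Event

**Definition 2.** A *spanning-tree rule of reach $r$* fixes, for each pair $\{i,j\}$, a set $\mathcal R_{ij}$ of at most $r$ further nodes. The weight $W_{ij}$ is any measurable function of a shared random seed and the columns in $\{i,j\}\cup\mathcal R_{ij}$. The rule returns the maximum spanning tree, breaking ties by an order on pairs that depends only on the seed. A rule of reach $0$ is *pairwise*.

The functions may differ between pairs and need not be symmetric in the rows. CL and both re-weightings proposed by NKS are pairwise rules. Let $n^{\rm MST}$ be the least $n$ for which some pairwise rule succeeds. Some limit on reach is necessary, since unrestricted weights can encode the output of any estimator.

Write $e\succ g$ when $e$ outranks $g$ after tie-breaking. Our lower bounds for these rules rest on the cycle property of spanning trees:
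$$\text{if the rule returns }\mathrm T,\text{ then }e\succ g\text{ for every competing }(e,g).\tag{3}$$

## 3 Recovering the Structure from Erased Data

**Theorem 1 (Optimal recovery).** In the erasure model, Algorithm 1 below succeeds whenever $n\ge C\Lambda\ell/(\pi_3\Delta)$. It uses $O(p^3n)$ operations.

**Remarks.** Complete triples are rarer than complete pairs, but they allow a direct test of conditional independence. To use both, we split $t\log t$ into two convex parts. One is controlled by triples and the other by pairs.

Put $\tau=\Delta/\theta_{(3)}$ and $L=4M\min\{1,\sqrt\tau\}$. Let $\psi(t)=(t+\tau)\log(t+\tau)$ if $\tau<1$, and let $\psi=0$ otherwise. In both cases $\phi(t)=t\log t-\psi(t)$ is convex. Define
$$J_{i|j}(P)=\sum_yP(X_j=y)\sum_x\phi\bigl(P(X_i=x\mid X_j=y)\bigr),\qquad\kappa_{ij|l}(P)=\mathrm d\bigl(P_{ijl},\,P_{jl}P_{i|l}\bigr).$$

**Lemma 1.**

(a) For all laws $P$ and $Q$,
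$$|\kappa_{ij|l}(P)-\kappa_{ij|l}(Q)|\le4\,\mathrm d(P_{ijl},Q_{ijl}),\qquad|J_{i|j}(P)-J_{i|j}(Q)|\le L\,\mathrm d(P_{ij},Q_{ij}).$$

(b) If $X_i-X_l-X_j$ is Markov, then $\kappa_{ij|l}=0$, $J_{i|j}\le J_{i|l}$ and $J_{j|i}\le J_{j|l}$.

(c) If $X_i-X_j-X_l$ is Markov, then $I_{ij}-I_{il}\le J_{i|j}-J_{i|l}+4\Lambda\kappa_{ij|l}^2$.

The proof is in Appendix A.1. Note that $\kappa_{ij|l}$ is symmetric in $i$ and $j$.

**Algorithm 1.** Set $u=\log(2p^3/\delta)$ and $\rho_k^2=16(M^3+u)/(n\pi_k)$ for $k=2,3$.

1. For each set $S$ of two or three nodes, compute the empirical law $\hat P_S$ from the rows in which all of $S$ is visible. If there are none, use any law.
2. Compute $\hat J$ from the pair laws and $\hat\kappa$ from the triple laws.
3. Say that $l$ *separates* $\{i,j\}$ if
$$\hat\kappa_{ij|l}\le4\rho_3\quad\text{and}\quad\max\{\hat J_{i|j}-\hat J_{i|l},\ \hat J_{j|i}-\hat J_{j|l}\}\le2L\rho_2.$$
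4. Return the pairs that no other node separates.

*Proof of Theorem 1.* Fix $S$ with $|S|=k$. We claim that $\mathrm d(\hat P_S,P_S)\le\rho_k$ with probability at least $1-2e^{-u}$. If $n\pi_k\le8u$, then $\rho_k^2\ge2$ and the claim is trivial. Otherwise, a Chernoff bound gives at least $n\pi_k/2$ usable rows except with probability $e^{-u}$, and (2) proves the claim. With probability at least $1-\delta$ the bound therefore holds for all $S$. Assume that it does.

By Lemma 1(a,b), every non-edge is separated by any interior node of its path. Suppose that an edge $\{i,j\}$ is separated by $l$, and order $i,j$ as in (P1). Lemma 1(a) gives $\kappa_{ij|l}\le8\rho_3$ and $J_{i|j}-J_{i|l}\le4L\rho_2$. Part (c) then gives
$$2\Delta\le4L\rho_2+256\Lambda\rho_3^2.\tag{4}$$

For any fixed $\eta>0$, a large enough $C$ ensures $\rho_3^2\le\eta\Delta/\Lambda$. Then $\rho_2^2=\theta_{(3)}\rho_3^2\le\eta\Delta^2/(\tau\Lambda)$. Since $\tau\Lambda=\tau\log(1+1/\tau)\ge\min\{1,\tau\}\log2$, we get $L\rho_2\le5M\sqrt\eta\,\Delta$. For small $\eta$ this contradicts (4). ∎

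We next bound the sample size of CL, run on the raw data with $*$ treated as a letter.

**Theorem 2 (Chow-Liu).** Under identical erasures, CL succeeds whenever
$$n\ge\frac C{\theta^2}\left(\frac q{\Delta^2}+\frac{\log(1/\Delta)}\Delta\right)\ell.$$

**Remarks.** The bound of NKS for this model is $n/\log^2n\gtrsim\ell/(\theta^4\Delta^2)$. Theorem 4 will show that Theorem 2 is tight.

For $e=\{i,j\}$ let $\iota_e=\log\frac{P(X_i,X_j)}{P(X_i)P(X_j)}$. The following lemma is proved in Appendix A.2.

**Lemma 2.** Let $B=4\log(8\sqrt M/\Delta)$ and $0<\gamma\le1/(4+2B)$. Every pair $f$ satisfies
$$\mathbb E\exp(\pm\gamma\iota_f)\le1\pm\gamma I_f+8M\gamma^2.$$
If $(e,g)$ is competing and $G=I_e-I_g\ge2\Delta$, then
$$\mathbb E\exp\bigl(-\gamma(\iota_e-\iota_g)\bigr)\le1-\gamma G/2.$$

*Proof of Theorem 2.* Let $Q$ and $\hat Q$ be the true and empirical laws of $\mathbf Y$, and let $O_e$ indicate that both nodes of $e$ are visible. The information density of the observed pair is $O_e\iota_e$. With a bar denoting the average over rows, the CL weight of $e=\{i,j\}$ is
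$$\hat I_e=\overline{O_e\iota_e}+D(\hat Q_{ij}\|Q_{ij})-D(\hat Q_i\|Q_i)-D(\hat Q_j\|Q_j).$$
Hence $|\hat I_e-\overline{O_e\iota_e}|\le D(\hat Q_{ij}\|Q_{ij})$. By (2), this is less than $\theta^2\Delta/8$ except with probability $2^{(M+1)^2}\exp(-n\theta^2\Delta/16)$.

Fix a competing $(e,g)$ and let $\xi=O_e\iota_e-O_g\iota_g$. The events $(O_e,O_g)=(1,0)$ and $(0,1)$ have a common probability $\sigma\le2q\theta^2$, and $(1,1)$ has probability $\theta^2-\sigma$. With $\gamma=(4+2B+64Mq/\Delta)^{-1}$, Lemma 2 gives
$$\begin{aligned}\mathbb E\exp(-\gamma\xi)&\le1-(\theta^2-\sigma)\gamma G/2-\sigma\gamma G+16M\sigma\gamma^2\\&\le1-\theta^2\gamma\Delta+32Mq\theta^2\gamma^2\le1-\theta^2\gamma\Delta/2.\end{aligned}$$
Thus $\bar\xi>\theta^2\Delta/4$ except with probability $\exp(-n\gamma\theta^2\Delta/4)$.

There are at most $p^3$ competing pairs. For the stated $n$, a union bound gives $\hat I_e>\hat I_g$ for all of them with probability at least $1-\delta$. On that event CL returns $\mathrm T$. ∎

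## 4 Converse: The Limits of Estimators and of Edge Weights

The constructions in this section use only two letters, written $\pm1$. The root $s$ is uniform, and each edge independently flips the sign with a specified probability.

### 4.1 The Hard Models

Fix $0<2\epsilon\le\alpha\le1/8$, and put $\alpha'=(\alpha-\epsilon)/(1-2\epsilon)\in[\alpha/2,\alpha]$. A *gadget* has three nodes $a,b,h$. Node $a$ is joined to $s$ with flip probability $\alpha$, and $b$ is joined to $a$ with flip probability $\epsilon$. There are two orientations:

- in orientation $0$, node $h$ is joined to $a$ with flip probability $\alpha$;
- in orientation $1$, node $h$ is joined to $b$ with flip probability $\alpha'$.

We use $m\le(p-1)/3$ disjoint gadgets with independent uniform orientations. All remaining nodes are joined to $s$ with flip probability $\alpha$.

Let $Z_i=X_sX_i$. Write $P_j$ for the law of $(Z_a,Z_b,Z_h)$ in orientation $j$, and $\mu_j$ for this law after erasures.

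**Lemma 3.**

(a) Any tree with all flip probabilities in $[\epsilon,\alpha]$ has $\mathbf I^o\ge\frac38\epsilon\log\frac3{8\alpha}$.

(b) $P_0$ and $P_1$ have the same $(a,b)$ marginal and the same $(a,h)$ marginal, and $\|P_0-P_1\|_1\le4\epsilon$.

(c) Under either law, every value of $(Z_b,Z_h)$ has probability at least $\alpha^2/2$.

*Proof.* (a) Consider a path $i-j-l$ with flip probabilities $f$ and $f'$. The gap $I_{ij}-I_{il}$ is the increase in binary entropy from $f$ to $f+f'(1-2f)$. This interval has length at least $3\epsilon/4$ and lies below $2\alpha$. The slope on it is at least $\log\frac{1-2\alpha}{2\alpha}\ge\log\frac3{8\alpha}$. Now apply (P2).

(b) A flip of probability $\alpha$ is the composition of independent flips of probabilities $\epsilon$ and $\alpha'$. The orientations differ only in whether the $\epsilon$-flip applied to $h$ is the one applied to $b$ or an independent copy. This gives the equal marginals, and a coupling that fails with probability at most $2\epsilon$.

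(c) Each probability is at least $\alpha(1-\epsilon)\alpha$ under $P_0$ and at least $\alpha\alpha'$ under $P_1$. ∎

We will condition on the hidden root column and on all observed columns outside the gadgets. Multiply each visible gadget entry by the root value in its row. The gadgets then become independent experiments, each consisting of $n$ i.i.d. draws from $\mu_0$ or from $\mu_1$. Suppose that they produce independent failure events, each of probability at least $\beta$. Success then requires $(1-\beta)^m\ge1-\delta$, and hence
$$m\beta\le2\delta.\tag{5}$$

### 4.2 Arbitrary Estimators

**Theorem 3.** In the erasure model, $n^*\gtrsim\frac{\Lambda}{\pi_3\Delta}\log\frac1\delta$. Under identical erasures, $\log(1/\delta)$ can be replaced by $\ell$.

**Remarks.** This matches Theorem 1 for identical erasures, and for arbitrary $\theta_i$ when $\delta\le1/p$. In the latter case only the three least reliable nodes affect the rate.

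*Proof.* In general take $m=1$, and assign $b,h,a$ the retention probabilities $\theta_{(1)},\theta_{(2)},\theta_{(3)}$. For identical erasures take $m=\lfloor(p-1)/3\rfloor$. Set
$$z=\theta_{(3)}/\Delta,\qquad\alpha=\tfrac18(1+z)^{-1/2},\qquad\epsilon=6\Delta/(1+\Lambda).$$
For small $\Delta$ we have $2\epsilon\le\alpha$. Since $\log\frac3{8\alpha}\ge(1+\Lambda)/2$, Lemma 3(a) gives $\mathbf I^o>\Delta$.

Squared Hellinger distance averages over erasure patterns. By Lemma 3(b), only the visible sets $\{a,b,h\}$ and $\{b,h\}$ contribute. Bounding the first by the $\ell_1$ distance and the second by $\chi^2$ gives
$$\mathrm d^2:=\mathrm d^2(\mu_0,\mu_1)\le4\pi_3\epsilon+32\pi_2\frac{\epsilon^2}{\alpha^2}\lesssim\frac{\pi_3\Delta}\Lambda.$$
The last step uses $(1+z)/(1+\Lambda)\le z/\Lambda$, which follows from $\Lambda\le z$. Also $\mathrm d^2\le4\epsilon\le1$.

The Bayes rule for the orientations tests each gadget separately. By Le Cam's inequality, each test errs with probability
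$$\beta\ge\tfrac14(1-\mathrm d^2/2)^{2n}\ge\tfrac14\exp(-2n\mathrm d^2).$$
Now (5) gives $2n\mathrm d^2\ge\log(m/(8\delta))$. ∎

### 4.3 Spanning-Tree Rules

**Theorem 4 (Condorcet barrier).** Under identical erasures, every successful spanning-tree rule of reach $r<(p-2)/2$ has
$$n\gtrsim\frac1{\theta^2}\left(\frac q{\Delta^2}+\frac{\log(1/\Delta)}\Delta\right)\log\frac p{(r+1)\delta}.$$

**Remarks.** The most informative rows are those in which $a$ and $b$ visibly disagree, because $h$ then tends to side with its neighbor. A spanning-tree rule must express this evidence by comparing two numbers, one blind to $b$ and the other blind to $a$. The next lemma produces four data sets on which the required comparisons form a cycle.

**Lemma 4.** Let $\alpha=1/8$ and $q\ge256\epsilon$. There are random variables $A,B,A',B',H\in\{+1,-1,*\}$ and a law $\nu$ such that
$$(A,B,H)\sim\mu_0,\quad(A',B',H)\sim\mu_0,\quad(A',B,H)\sim\nu,\quad(A,B',H)\sim\nu,$$
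and $\chi^2(\nu\|\mu_1)\le2048\,\theta^2\epsilon^2/q$.

*Proof.* The $(a,h)$ marginals of $P_0$ and $P_1$ agree. So for each $x,z\in\{\pm1\}$ there are a sign $y=y(x,z)$ and a number $w_{xz}\ge0$ with
$$\mu_0(x,y,z)-\mu_1(x,y,z)=w_{xz}=\mu_1(x,-y,z)-\mu_0(x,-y,z).$$
Lemma 3(b) gives $\sum w_{xz}\le2\theta^3\epsilon$. Writing $[\cdot]$ for a point mass, define
$$\bar\mu=\mu_0-\sum_{x,z}w_{xz}\bigl([x,y,z]+[*,-y,z]\bigr),\qquad\nu=\bar\mu+\sum_{x,z}w_{xz}\bigl([x,-y,z]+[*,y,z]\bigr).$$

The measure $\bar\mu$ is nonnegative. On a cell $(x,y(x,z),z)$ it equals $\mu_1$. On a cell in which only $a$ is erased, Lemma 3(c) gives $\mu_0\ge q\theta^2/128\ge2\theta^3\epsilon$. No other cell is reduced.

Let $(A,B,A',B',H)$ take

- each value $(u,v,u,v,z)$ with probability $\bar\mu(u,v,z)$;
- each of the values $(x,y,*,-y,z)$ and $(*,-y,x,y,z)$ with probability $w_{xz}$.

These probabilities sum to one, and the four triples have the stated laws.

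If nothing is erased, $\nu$ agrees with $\mu_1$ by construction. If $b$ or $h$ is erased, then $\nu=\mu_0=\mu_1$ by Lemma 3(b). So $\nu$ and $\mu_1$ differ only on the four cells in which $a$ alone is erased. Their $\ell_1$ distance there is at most $4q\theta^2\epsilon+4\theta^3\epsilon=4\theta^2\epsilon$. Each such cell has $\mu_1$-mass at least $q\theta^2/128$, which gives the bound on $\chi^2$. ∎

*Proof of Theorem 4.* Take $\alpha=1/8$ and $\epsilon=3\Delta$, so that $\mathbf I^o>\Delta$. Suppose first that $q\ge256\epsilon$.

*Placing the gadgets.* Let $m$ be the largest integer with $m\le(p-1)/3$ and $2m(3m-2)r<p-2$. Then $m\ge1$ and $m\gtrsim\sqrt{p/(r+1)}$. Place the root and the gadgets on uniformly random distinct nodes. The expected total number of gadget nodes in the $2m$ sets $\mathcal R_{ah},\mathcal R_{bh}$ is at most $2m(3m-2)r/(p-2)<1$. Fix a placement for which there are none.

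*The cycle.* Condition as in Section 4.1, and also on the seed. In a given gadget, $W_{ah}=f(\mathbf a,\mathbf h)$ and $W_{bh}=g(\mathbf b,\mathbf h)$ are now fixed functions of two columns each. Let $E$ be the set of column triples for which $\{a,h\}\succ\{b,h\}$. By (3), recovery requires $E$ in orientation $0$ and $E^c$ in orientation $1$.

Form columns $\mathbf A,\mathbf B,\mathbf A',\mathbf B',\mathbf H$ from $n$ independent copies of the variables in Lemma 4. Suppose that $(\mathbf A,\mathbf B,\mathbf H)$ and $(\mathbf A',\mathbf B',\mathbf H)$ lie in $E$, while $(\mathbf A',\mathbf B,\mathbf H)$ and $(\mathbf A,\mathbf B',\mathbf H)$ do not. Then
$$f(\mathbf A,\mathbf H)\ge g(\mathbf B,\mathbf H)\ge f(\mathbf A',\mathbf H)\ge g(\mathbf B',\mathbf H)\ge f(\mathbf A,\mathbf H).$$
The tie-breaking order is fixed, so two of these inequalities are strict. This is impossible, and therefore
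$$2\mu_0^{\otimes n}(E^c)+2\nu^{\otimes n}(E)\ge1.$$

Put $\chi=2048\,\theta^2\epsilon^2/q$. Either $\mu_0^{\otimes n}(E^c)\ge1/4$, or $\nu^{\otimes n}(E)\ge1/4$. In the second case (1) gives $\mu_1^{\otimes n}(E)\ge\exp(-n\chi)/16$. Averaged over its orientation, each gadget thus fails with probability at least $\exp(-n\chi)/32$. These failures are conditionally independent, so (5) gives $n\chi\ge\log(m/(64\delta))$. It follows that
$$n\gtrsim\frac q{\theta^2\Delta^2}\log\frac p{(r+1)\delta}.\tag{6}$$

*The remaining cases.* If $q<256\epsilon$, then (6) follows from Theorem 3. The term containing $\log(1/\Delta)$ follows from Theorem 3 when $q\le1/2$, and from (6) when $q>1/2$. ∎

Theorems 1–4 together give the following.

**Corollary 1.** Under identical erasures, uniformly in $\theta\in(0,1]$,
$$n^*\asymp\frac{\log(1+\theta/\Delta)}{\theta^3\Delta}\,\ell,\qquad n^{\rm MST}\asymp\frac1{\theta^2}\left(\frac q{\Delta^2}+\frac{\log(1/\Delta)}\Delta\right)\ell.$$
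Up to constants, CL is always optimal among pairwise rules. It is optimal among all estimators exactly when $q=O(\Delta\log(1/\Delta))$ or $\theta=O(\Delta)$.

## 5 The Effect of Pre-Processing and of the Channel

### 5.1 Weights That See the Erasure Pattern

For small $p$, one can delete every incomplete row and then run CL. By Theorem 2 with $q=0$, this needs $O(\theta^{-p}\Delta^{-1}\log(1/\Delta)\,\ell)$ samples. Call a rule *pattern-aware* if each $W_{ij}$ may depend on columns $i$ and $j$, on the seed, and on the positions of all erasures in the array. For fixed $q$, the next result shows that this freedom stops helping once $p$ is polylogarithmic in $1/\Delta$.

**Theorem 5.** Consider identical erasures with $q\in(0,1)$, and let $k=\lceil q^{-1}\log(1/\Delta)\rceil$. If $p\ge k^4$, every successful pattern-aware rule has $n\gtrsim q^2\ell/\Delta^2$.

*Proof.* Start from a star with center $s$ and flip probabilities $1/8$. Among its leaves form $m=\lfloor(p-1)/k\rfloor\ge p/(2k)$ blocks, each indexed by $\mathbb Z/k\mathbb Z$. Independently in each block, choose a uniform $t$ and reattach node $t+1$ to node $t$ with flip probability $\epsilon=3\Delta$. By Lemma 3(a), $\mathbf I^o>\Delta$.

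Condition on the seed, the hidden root column and the erasure pattern, and consider one block. Let $P_t$ be the law of the visible values of $Z_t,Z_{t+1}$, over all rows, when $t$ is chosen. The event $F_t$ that $\{s,t+1\}\succ\{s,t\}$ depends only on those values. By (3), it implies failure when $t$ is chosen.

Generate an auxiliary array for the block, independently across rows. If a row has an erasure in the block, its visible positions form arcs of the cycle. Start each arc with a fresh sign that is negative with probability $1/8$, and continue along the arc with independent $\epsilon$-flips. If the row has no erasure in the block, copy one such sign to all positions.

Let $Q_t$ be the resulting law of columns $t,t+1$, and put $K_t=1+\chi^2(Q_t\|P_t)$. A strict order has no cycle, so some $F_t$ occurs in every array. By (1) and Cauchy-Schwarz,
$$1\le\Bigl(\sum_tQ_t(F_t)\Bigr)^2\le\Bigl(\sum_tP_t(F_t)\Bigr)\Bigl(\sum_tK_t\Bigr).$$
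The block therefore fails with conditional probability at least $1/(k\sum_tK_t)$.

We now average $K_t$ over erasure patterns, one row at a time.

- Suppose the row has an erasure in the block, and let $g\ge0$ count the consecutive visible positions ending at $t$. The two row laws differ only in the bias of the first visible entry among $t,t+1$. Its probability of being negative changes by at most $(g+1)\epsilon$, so the row divergence is at most $10(g+1)^2\epsilon^2$. The variable $g+1$ is dominated by a geometric variable with second moment at most $2/q^2$.
- The row has no erasure in the block with probability $\theta^k\le\Delta$. Its divergence is then $\epsilon/(1-\epsilon)\le2\epsilon$.

The mean row divergence is thus at most $\chi=186\Delta^2/q^2$, and $\mathbb EK_t\le\exp(n\chi)$.

By Markov's inequality, with probability at least $1/2$ the sum of the $K_t$ over all blocks is at most $2mk\exp(n\chi)$. By convexity of $1/x$, the block failure probabilities then sum to at least $S=m\exp(-n\chi)/(2k^2)$. The blocks are conditionally independent, so $\delta\ge\frac12(1-e^{-S})$, which forces $S\le4\delta$. Hence $n\chi\ge\log\bigl(p^{1/4}/(16\delta)\bigr)\gtrsim\ell$. ∎

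### 5.2 General Channels

Now let every node use the same known channel $\mathsf F(y|x)$, with a finite output alphabet. An output $y$ is *private* to $x$ if $x$ is the only input with $\mathsf F(y|x)>0$. The channel is *lossless* if every possible output is private. It is *injective* if the laws $\mathsf F(\cdot|x)$ are linearly independent.

**Theorem 6 (Classification).** Up to constants depending on $\mathsf F$, the sample complexities are as follows.

| Class | Channel | $n^*$ | $n^{\rm MST}$ |
|---|---|---|---|
| I | lossless | $\ell\log(1/\Delta)/\Delta$ | $\ell\log(1/\Delta)/\Delta$ |
| II | not lossless, every input has a private output | $\ell\log(1/\Delta)/\Delta$ | $\ell/\Delta^2$ |
| III | injective, some input has no private output | $\ell\log^2(1/\Delta)/\Delta^2$ | $\ell\log^2(1/\Delta)/\Delta^2$ |
| IV | not injective | $\infty$ | $\infty$ |

**Remarks.** Class III contains the nontrivial symmetric channels and Z-channels. The parameter $\Delta$ is still the noiseless threshold, so the table compares all channels on the same family of hidden models.

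*Proof.* Randomly post-processing the channel output cannot decrease $n^*$ or $n^{\rm MST}$, since a pairwise rule can simulate it with its seed.

*Classes I and II.* A lossless channel is equivalent to the identity, so Corollary 1 applies with $q=0$. This also gives the lower bound on $n^*$ in class II.

In class II, decode the private outputs and erase all others. Then erase further to make the retention probability the same for every input. This produces an erasure channel with a fixed $\theta>0$, and Theorems 1 and 2 give both upper bounds.

For the lower bound on $n^{\rm MST}$, choose inputs $x\ne x'$ with $q:=\sum_y\min\{\mathsf F(y|x),\mathsf F(y|x')\}>0$. Private outputs ensure that $q<1$. On these two inputs, $\mathsf F$ is a post-processing of the erasure channel with parameter $q$: on an erasure, sample from the normalized common part, and otherwise from the appropriate normalized remainder. The proof of Theorem 4 uses only two letters, so it applies.

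*Class III, upper bound.* For each pair, choose the hidden pair law whose image under $\mathsf F\otimes\mathsf F$ is closest in $\ell_1$ to the empirical law. By injectivity, (2) and Pinsker's inequality, all these estimates have $\ell_1$ error at most $\zeta=O(\sqrt{\ell/n})$ with probability at least $1-\delta$.

Laws on $K\ge2$ letters within $\ell_1$ distance $\zeta\le1/2$ have entropies within $\zeta\log(K/\zeta)$ (Cover and Thomas, 2006, Theorem 17.3.3). For the stated $n$, all estimated mutual informations therefore have error below $\Delta$. Using them as weights recovers $\mathrm T$.

*Class III, lower bound.* Let $x_*$ have no private output. Put $V_1=\mathsf F(\cdot|x_*)$, and let $V_0$ be the output law of a uniform input on $[M]\setminus\{x_*\}$. Then $V_1\le KV_0$ for some $K\ge1$. Set $\gamma=1/(2K)$.

Let $U_1,\dots,U_p$ be the stationary reversible binary chain that copies its previous state with probability $\gamma$ and otherwise draws a fresh Bernoulli$(\eta)$ value. Set $X_t=x_*$ if $U_t=1$. Otherwise draw $X_t$ independently and uniformly from the other letters. Then $\mathbf X$ is a Markov chain with the same mutual informations as $\mathbf U$.

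At distance $d\in\{1,2\}$, expanding the binary entropies gives mutual information $\gamma^d\eta\log(1/\eta)+O(\eta)$. By (P2), taking $\eta=C\Delta/\log(1/\Delta)$ gives $\mathbf I^o>\Delta$.

Let $\zeta_t=\mathbb P(U_t=1\mid y_{<t})$. Observing $y_t$ multiplies this probability by at most $K$, so $\zeta_{t+1}\le\gamma K\zeta_t+\eta$. By induction, $\zeta_t\le2\eta$ for every possible observation sequence. The same bound holds in the reverse direction.

The output law factorizes as $Q_0(\mathbf y)=Q_0(y_{<t})\,Q_0(y_{>t+1})\,\Sigma$, where
$$\Sigma=\sum_{u,v}\mathbb P(U_t=u\mid y_{<t})\,\frac{\mathbb P(U_{t+1}=v\mid U_t=u)}{\mathbb P(U_{t+1}=v)}\,\mathbb P(U_{t+1}=v\mid y_{>t+1})\,V_u(y_t)V_v(y_{t+1}).$$
The middle ratio is $1+O(\eta)$ for $u=v=0$. It is $1-\gamma$ for $u\ne v$, and at most $1/\eta$ for $u=v=1$. Hence $\Sigma=(1+O(\eta))V_0(y_t)V_0(y_{t+1})$, uniformly in $p$, $t$ and $\mathbf y$.

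Let $Q_t$ be the output law after exchanging the labels $t$ and $t+1$. We have shown that $Q_t/Q_0=1+O(\eta)$, so $\chi^2(Q_t\|Q_0)=O(\eta^2)$. The $p-1$ exchanges give distinct trees, all different from the original path. Under $Q_0$, a successful estimator returns some one of them with probability at most $\delta/(p-1)$. By (1),
$$(1-\delta)^2\le\frac\delta{p-1}\exp\bigl(O(n\eta^2)\bigr).$$
Thus $n\gtrsim\ell/\eta^2$, as claimed.

*Class IV.* Choose $f\ne0$ with $|f|\le1$ and $\sum_xf(x)\mathsf F(\cdot|x)=0$. Summing over outputs gives $\sum_xf(x)=0$. Consider the Markov chain
$$P(\mathbf x)=M^{-p}\prod_{t<p}\bigl(1+\tfrac12f(x_t)f(x_{t+1})\bigr).$$
Its pair laws have the form $M^{-2}(1+cf(x)f(x'))$, with $c=1/2$ at distance one and $0<c\le1/4$ at distance two. Their mutual information is convex in $c$ and vanishes only at $c=0$, so it is strictly increasing. By (P2), $\mathbf I^o$ is a positive constant.

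In the expansion of the product, every nonconstant term contains some $f(x_t)$ exactly once, and the channel annihilates that term. The outputs are therefore i.i.d., with the same law for every ordering of the path. No estimator succeeds. ∎

Requiring $P$ to be strictly positive changes none of our lower bounds. Each uses finitely many models with $\mathbf I^o>\Delta$, and for fixed $n$ the error probability is continuous in the law.

## 6 Conclusion & Future Directions

The inverse-square rate in hidden tree learning has two different causes. If some input can never be recognized with certainty, the data force it. If every input can sometimes be recognized, a nearly linear rate is possible, yet any loss in the channel holds all pairwise edge weights to the inverse-square rate. For identical erasures, re-weighting CL can gain only a constant factor, while testing triples gives the optimal rate.

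Our constants are not optimized in the alphabet size, and our classification assumes a known finite channel. We also leave open the exact dependence on $q$ for pattern-aware rules, and the smallest reach at which a spanning-tree rule can be optimal.

## Appendix A: Proofs of the Auxiliary Results

### A.1 Proof of Lemma 1

(a) Define conditional laws arbitrarily on null events. The triangle inequality gives
$$\begin{aligned}\mathrm d(P_{jl}P_{i|l},Q_{jl}Q_{i|l})&\le\mathrm d(P_{il},P_lQ_{i|l})+\mathrm d(P_{jl},Q_{jl})\\&\le\mathrm d(P_{il},Q_{il})+\mathrm d(P_l,Q_l)+\mathrm d(P_{jl},Q_{jl})\le3\,\mathrm d(P_{ijl},Q_{ijl}).\end{aligned}$$
One more triangle inequality proves the bound for $\kappa$.

Extend $J=J_{i|j}$ to all matrices with positive entries, using $P(y)=\sum_xP(x,y)$ and $t_x=P(x,y)/P(y)$. Then
$$\partial_{xy}J=\phi'(t_x)+\sum_{x'}\bigl(\phi(t_{x'})-t_{x'}\phi'(t_{x'})\bigr).$$
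If $\tau\ge1$, this equals $\log t_x$, and $\sum_xt_x\log^2t_x\le M$. If $\tau<1$, it equals
$$-\log(1+\tau/t_x)-\tau\sum_{x'}\log(t_{x'}+\tau).$$
Here $\sum_xt_x\log^2(1+\tau/t_x)\le M\tau$, because $\log(1+z)\le\sqrt z$. Also $\tau|\log(t+\tau)|\le\sqrt\tau$ for $t\in[0,1]$.

In both cases $\sum_xt_x(\partial_{xy}J)^2\le L^2/4$. As a function of $v=\sqrt P$, the map $J$ therefore has gradient norm at most $L$ on the convex set $\{v>0:\|v\|_2\le1\}$. The Lipschitz bound extends to the boundary by continuity.

(b) Conditional independence gives $\kappa_{ij|l}=0$. It also makes $P(x_i|x_j)$ the conditional mean of $P(x_i|X_l)$ given $X_j=x_j$. Jensen's inequality gives $J_{i|j}\le J_{i|l}$, and the other inequality is symmetric.

(c) If $\tau\ge1$, then $I_{ij}-I_{il}=J_{i|j}-J_{i|l}$. So let $\tau<1$, and put $t_x=P(X_i=x\mid X_j)$ and $u_x=P(X_i=x\mid X_l)$. The Markov property gives $\mathbb E[t_x\mid X_l]=u_x$. Hence
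$$I_{ij}-I_{il}-(J_{i|j}-J_{i|l})=\mathbb E\sum_x\bigl[\psi(t_x)-\psi(u_x)-\psi'(u_x)(t_x-u_x)\bigr].$$

Each summand equals $(u_x+\tau)\Gamma(w)$, where
$$\Gamma(w)=2w^2\log w-w^2+1,\qquad w^2=\frac{t_x+\tau}{u_x+\tau}\le1+\frac1\tau=e^\Lambda.$$
We have $\Gamma(1)=\Gamma'(1)=0$, and $\Gamma''(w)=4+4\log w\le4+2\Lambda$ on this range. Since $\Lambda\ge\log2$, Taylor's theorem gives $\Gamma(w)\le4\Lambda(w-1)^2$. The summand is thus at most
$$4\Lambda\bigl(\sqrt{t_x+\tau}-\sqrt{u_x+\tau}\bigr)^2\le4\Lambda\bigl(\sqrt{t_x}-\sqrt{u_x}\bigr)^2.$$
Finally, $\mathbb E\sum_x(\sqrt{t_x}-\sqrt{u_x})^2=\kappa_{ij|l}^2$. ∎

### A.2 Proof of Lemma 2

Every pair $f$ satisfies $\mathbb E\exp(-\iota_f)\le1$ and $\mathbb E\exp(\iota_f)=\sum_{x,y}P(x|y)P(y|x)\le M$. For $\gamma\le1/2$,
$$\exp(\pm\gamma x)\le1\pm\gamma x+\tfrac12\gamma^2x^2\exp(|x|/2)\le1\pm\gamma x+4\gamma^2\exp|x|.$$
Taking expectations proves the first claim.

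Let $\lambda=\iota_e-\iota_g$. On the support of $P$, multiplying $P$ by $\exp(-\iota_e)$ gives the product of the marginal laws of the two components of $\mathrm T-e$. The endpoints of $g$ lie in different components, so $\mathbb E\exp(-\lambda)\le1$. Cauchy-Schwarz also gives $\mathbb E\exp(\lambda/2)\le\sqrt M$.

Put $\omega(x)=\exp(-x)-1+x\ge0$, so that $\mathbb E\,\omega(\lambda)\le G$. We bound $\omega(\gamma x)$ on three ranges.

- For $x\le0$, the power series gives $\omega(\gamma x)\le\gamma^2\omega(x)$.
- For $0\le x\le B$, the inequality $\omega(x)\ge x^2/(2+x)$ gives $\omega(\gamma x)\le\gamma^2x^2/2\le\gamma^2(1+B/2)\,\omega(x)$.
- For $x>B$, we have $\omega(\gamma x)\le\gamma x\le4\gamma\exp(-B/4)\exp(x/2)$.

Therefore
$$\mathbb E\,\omega(\gamma\lambda)\le\gamma^2(1+B/2)G+\gamma\Delta/2\le\gamma G/2.$$
The identity $\mathbb E\exp(-\gamma\lambda)=1-\gamma G+\mathbb E\,\omega(\gamma\lambda)$ completes the proof. ∎
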